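# Verifying Explainability Beyond ω-Regular Similarity under the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a system is counterfactually explainable depends on which executions count as similar. Model checking for the explainability logic YLTL has so far required a similarity relation that an automaton can recognize, which rules out comparing how often two executions deviate from the actual one. Assuming the continuum hypothesis, we give two decidable extensions of Büchi's logic S1S that lift this restriction. The first adds linear inequalities between *frequencies* of sets. Our frequency is finitely additive, takes values in an ordered field, is positive exactly on infinite sets, and equals the usual density on ultimately periodic sets. It makes YLTL model checking decidable for a distance that, on ultimately periodic traces, is the long-run average number of changes. The second adds a prefix-independent language that separates bounded gaps from gaps tending to infinity. It yields a time-invariant, non-regular similarity relation with decidable model checking. The algorithms are explicit, but the relations are not. Without the continuum hypothesis, we show that no frequency comparison is Borel. We also show that model checking with immutable propositions is undecidable for every time-invariant frequency comparison and for every similarity relation that well-orders the traces.

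## 1 Introduction

A counterfactual explanation tells an agent what would have led to a different outcome. Finkbeiner and Siber [1] turned this idea into a system requirement. Their logic YLTL combines time, knowledge and Lewis' counterfactuals [2] in specifications such as

$$\mathsf G\Big(\neg\mathit{offer}\to\bigvee_{\alpha,\beta\in \mathit{Att}(a)}\mathsf K_a\big((\alpha\wedge\beta)\mathbin{\Diamond\!\!\to}_a\mathit{offer}\big)\Big).$$

Here a rejected applicant must know of attribute values with which they might have been hired. The counterfactual inspects the traces that satisfy its antecedent and are most *similar* to the actual trace. Finkbeiner and Siber prove that model checking is decidable when similarity is given by a temporal formula. Their main example orders traces by inclusion between sets of changes.

Inclusion leaves most traces incomparable. Lewis required a total order, and work on explainable AI usually obtains one by minimizing a distance [3]. In this paper we ask whether verification really needs similarity to be ω-regular.

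The existing evidence suggests that it does. Monadic second-order logic over the natural numbers (S1S) becomes undecidable once it can compare cardinalities [4, 5] or say that the gaps of a set are bounded [6, 7]. Bojańczyk, Kelmendi, Stefański and Zetzsche [8] proved that it becomes undecidable with *every* non-regular ω-language that has a neutral letter. Non-regular predicates such as the factorials preserve decidability [9], but they single out fixed time points and do not compare amounts of change. We show that, under the continuum hypothesis (CH), regularity is nevertheless not needed, either for quantitative similarity or for time-invariant similarity.

**Counting Changes.** Natural density is undefined for many sets, so any notion of long-run frequency involves a choice. We keep the density of ultimately periodic sets and choose the remaining values generically, subject to additivity and positivity on infinite sets. S1S with linear inequalities between these values then admits effective quantifier elimination, with no restriction on quantifier alternation.

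**Time Invariance.** Our second construction inspects a word from a point at infinity, given by an ultrafilter. It produces a prefix-independent language that contains every set with bounded gaps and no set whose gaps tend to infinity, and that keeps S1S decidable. Under CH, the neutral letter in the theorem of [8] therefore cannot be replaced by prefix independence.

**Contributions.**

- Assuming CH, we prove that both extensions of S1S are decidable (Theorems 1 and 2). The second needs only the existence of a Q-point.
- Under the same assumptions, we obtain model-checking algorithms for all of YLTL with a frequency distance, and with a linear, time-invariant, non-regular similarity relation (Theorem 3).
- In ZFC, we prove limits to this approach. No frequency comparison is Borel (Proposition 1). If agents may treat propositions as immutable, model checking is undecidable for time-invariant frequency comparisons and for well-orders (Theorems 4 and 5).

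## 2 Preliminaries

We recall YLTL, with similarity as a parameter, and the facts about S1S that we use. "Almost all" means all but finitely many. We identify subsets of $\mathbb N$ with their characteristic words.

### 2.1 Multi-Agent Systems and Similarity

Fix a finite nonempty set $M$ of *measured* propositions. A *similarity scheme* assigns to each $x\in(2^M)^\omega$ a preorder $\preceq_x$ on $(2^M)^\omega$ with least element $x$. It is *total* or *linear* if all these preorders are. It is *ω-regular* or *Borel* if the ternary relation is. It is *time-invariant* if, for every letter $\iota$,

$$y\preceq_x y'\iff \iota y\preceq_{\iota x}\iota y'.$$

Let $\Delta(x,y)\subseteq\mathbb N\times M$ be the set of pairs $(t,p)$ such that $x[t]$ and $y[t]$ disagree on $p$. The *subset scheme* orders these sets by inclusion. The *lexicographic scheme* lists the pairs by time and then by a fixed order on $M$. Of two different sets, it prefers the one that omits the first pair on which they differ. Both schemes are ω-regular and time-invariant.

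A *system* is a finite Kripke structure over $AP\supseteq M$ with one initial state. Each agent $a$ has a set $\Omega(a)\subseteq AP$ of observable propositions and a possibly empty set $\mathit{Fix}(a)\subseteq AP$ of immutable ones. Immutable propositions play the role of the gender attribute in [1], which an applicant does not consider changing.

A trace of the system is *$a$-accessible* from $\pi$ if it agrees with $\pi$ on $\mathit{Fix}(a)$. Accessible traces are ordered by $\rho\le_\pi\rho'$ iff $\rho|_M\preceq_{\pi|_M}\rho'|_M$.

### 2.2 The Logic YLTL

YLTL extends LTL with past by the following operators, evaluated on a trace $\pi$ at a time $i$. A *$\varphi$-trace* is an $a$-accessible trace that satisfies $\varphi$ at $i$. A *threshold* is a $\varphi$-trace $\rho$ such that all $\varphi$-traces $\rho'\le_\pi\rho$ satisfy $\psi$ at $i$.

- $\mathsf K_a\varphi$ holds if $\varphi$ holds at $i$ on all traces that agree with $\pi$ on $\Omega(a)$ up to time $i$.
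- $\varphi\mathbin{\Box\!\!\to}_a\psi$ ("would") holds if there is no $\varphi$-trace or there is a threshold.
- $\varphi\mathbin{\Box\!\!\to}^{\forall}_a\psi$ ("universal would") holds if every $\varphi$-trace $\rho$ has a threshold $\rho'\le_\pi\rho$.

"Might" is defined by $\varphi\mathbin{\Diamond\!\!\to}_a\psi\equiv\neg(\varphi\mathbin{\Box\!\!\to}_a\neg\psi)$. For a fixed scheme, the *model-checking problem* asks whether all traces of a given system satisfy a given formula at time $0$.

### 2.3 Monadic Second-Order Logic

S1S is the monadic second-order logic of $(\mathbb N,<)$. We code positions by singletons and let variables range over ω-words on finite alphabets. A function on words is *definable* if it is total and an S1S formula defines its graph. We use three classical facts.

1. **Büchi's theorem [10].** S1S is decidable, and its formulas translate effectively to and from Büchi automata. Every nonempty ω-regular language contains an ultimately periodic word, which can be computed. In particular, a definable word is effectively ultimately periodic.
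2. **Uniformization [11].** For every S1S formula $\varphi(a,y)$ there is a definable $f$ such that $\varphi(a,f(a))$ holds whenever $\exists y\,\varphi(a,y)$ does. Since S1S is decidable, a definition of $f$ can be found by enumeration.
3. **Trakhtenbrot's theorem [12].** Among first-order sentences without equality over one binary relation, no decidable set contains all finitely satisfiable sentences and no unsatisfiable one.

## 3 In-Depth Example

Consider a hiring system with a recruiter who is either lenient or strict. The recruiter's type is immutable, and it is the only thing hidden from the applicant. The applicant follows one of two training plans, or none. After the initial step, time is divided into periods of $m+n$ rounds, where $m,n\ge1$.

Plan 1 requires attending course $p$ in the first $m$ rounds of each period. It earns an offer only from the lenient recruiter. Plan 2 requires attending course $q$ in the other $n$ rounds, and it always earns an offer. Let $M=\{p,q\}$, and let $\mathit{trained}$ hold under both plans. For an applicant without a plan, we evaluate at time 1 the formula

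$$\mathsf K_a(\mathit{trained}\mathbin{\Box\!\!\to}^{\forall}_a\mathit{offer}).$$

Under the subset scheme the two plans are incomparable, so the formula fails however demanding Plan 1 is. Under the long-run average number of changes, the plans have distances $m/(m+n)$ and $n/(m+n)$. The formula then holds exactly when $n<m$.

No ω-regular scheme gives this verdict for all $m$ and $n$. After the initial step, the three traces together spell $(\alpha^m\beta^n)^\omega$ for two fixed letters $\alpha,\beta$. For any finitely many Büchi automata, there are $m<m'$ such that none of them distinguishes the blocks $\alpha^m$ and $\alpha^{m'}$. The parameters $(m,m)$ and $(m',m)$ then receive the same verdict.

The frequency distance constructed below gives the intended verdict on this whole family.

## 4 Two Decidable Extensions of S1S

Both extensions are decided by quantifier elimination. Call a formula *reduced* if it is a Boolean combination of S1S formulas and of new atoms applied to definable functions. By disjunctive normal form, it suffices to find a reduced equivalent of

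$$\exists x\,\big(\varphi_0(a,x)\wedge\Theta(f_1(a,x),\dots,f_m(a,x))\big),$$

where $a$ collects the free variables, $\varphi_0$ is in S1S, and $\Theta$ is a Boolean combination of new atoms. Combine the values of the $f_i$ into one word $y$ over a product alphabet $\Gamma$, and absorb $\exists x$ into the S1S part. The formula becomes

$$\exists y\,\big(\varphi(a,y)\wedge\Theta(y)\big)\tag{1}$$

with $\varphi$ in S1S. We call $y$ a *solution* for $a$ if $\varphi(a,y)$ holds.

### 4.1 Splicing Solutions

We first show that the solutions fall into boundedly many families, within each of which distant choices are independent. Consider a finite directed graph whose edges $E$ are labeled by $\Gamma$. A word $y$ *follows* $T\in(2^E)^\omega$ if it labels an infinite path whose edge at time $t$ lies in $T[t]$ for almost all $t$.

**Lemma 1 (Splicing).** *From an S1S formula $\varphi(a,y)$ one can compute such a graph and definable functions $T_1,\dots,T_n$ with values in $(2^E)^\omega$ such that the following holds for every $a$ that has a solution.*

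*(A) Every solution follows some $T_j(a)$.*

*(B) Let $T=T_j(a)$. Then $T[t]\ne\emptyset$ for almost all $t$, and there is a function $g$ with $g(t)>t$ and the following property. Let $[s_1,t_1],[s_2,t_2],\dots$ be infinitely many intervals with $s_1\ge g(0)$ and $s_{k+1}\ge g(t_k)$. On each interval, let a finite path be given whose edge at time $t$ lies in $T[t]$. Then some solution follows $T$ and agrees on every interval with the label of the given path.*

*Proof.* Take a Büchi automaton for $\varphi$ with $n$ states. Its transitions are the edges, each labeled with the letter of $y$ that it reads. An *$a$-path* is a path whose edge at each time $t$ reads $a[t]$. A *run* is an accepting $a$-path from the initial state at time 0. We write $\rho(t)$ for the state of the run $\rho$ at time $t$.

Call runs $\rho,\rho'$ *linked* if, for every $s$, some $a$-path leads from $\rho(s)$ at time $s$ to $\rho'(t)$ at a time $t\ge s$, and likewise with the runs exchanged. This is an S1S-definable equivalence. Among any $n+1$ runs, two are in the same state at infinitely many times, and these two are linked. So there are at most $n$ classes. Uniformization gives definable functions $\rho_1(a),\dots,\rho_n(a)$ that are runs and represent all classes whenever a run exists.

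Fix $\rho=\rho_j(a)$. For $t\ge s$, let $R_s(t)$ be the set of states reached at time $t$ by $a$-paths from $\rho(s)$ at time $s$. For $s\le s'\le t$ we have $R_{s'}(t)\subseteq R_s(t)$, and equality at one time implies equality at all later times. A strictly descending chain of nonempty sets of states has at most $n$ members. Hence there is a least $s_0$ such that every $R_s$ with $s\ge s_0$ eventually coincides with $R_{s_0}$.

For $t\ge s_0$, let $T[t]$ consist of the edges that read $a[t]$, start in $R_{s_0}(t)$, and can be continued by an $a$-path that rejoins $\rho$. For $t<s_0$, put $T[t]=\emptyset$. This defines $T_j(a)$ in S1S. If $a$ has no solution, put $T_j(a)=\emptyset^\omega$.

A run linked to $\rho$ is eventually reachable from $\rho(s_0)$ and can always rejoin $\rho$. This proves (A).

For (B), note that $T[t]$ contains the edge of $\rho$ whenever $t\ge s_0$. For each $t$, choose $r(t)>\max(t,s_0)$ such that $\rho(r(t))$ is accepting and every edge of $T[t]$ can be continued to it by an $a$-path. Choose $g(t)\ge r(t)$ such that $R_{r(t)}$ and $R_{s_0}$ coincide from time $g(t)$ on.

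Now follow $\rho$ until time $r(0)$. Since $s_1\ge g(0)$, we can continue to the start of the first given path. Traverse that path and return to $\rho$ at time $r(t_1)$. From there continue to the second given path, and so on. The resulting $a$-path is in an accepting state at every time $r(t_k)$, and all its edges from time $r(0)$ on lie in $T$. Its label is the required solution. ∎

### 4.2 Frequencies

A *frequency* is a map $\mu$ from $\mathcal P(\mathbb N)$ to an ordered field $\mathbb F$ such that

- $\mu(X\cup Y)=\mu(X)+\mu(Y)$ for disjoint $X$ and $Y$;
- $\mu(X)=0$ for finite $X$, and $\mu(X)>0$ for infinite $X$;
- $\mu(X)$ is the natural density of $X$ if $X$ is ultimately periodic.

The logic S1S$[\mu]$ adds the atoms $c_1\mu(X_1)+\dots+c_k\mu(X_k)\ge0$ with integers $c_i$.

To eliminate the quantifier in (1), we must describe the letter frequencies that solutions can have. A *menu* is a word $P\in(2^\Gamma)^\omega$. If $y[t]\in P[t]$ for almost all $t$, the *exchange graph* of $y$ and $P$ has vertex set $\Gamma$. It has an edge $\sigma\to\sigma'$ if, for infinitely many $t$, both $y[t]=\sigma$ and $\sigma'\in P[t]$. We say that $y$ *fits* $P$ if, in addition, every edge of this graph lies on a cycle.

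**Lemma 2 (Menus).** *From an S1S formula $\varphi(a,y)$ one can compute finitely many S1S formulas $\chi_i(a)$ and definable menus $P_i(a)$ with the following properties.*

*(A) Every solution for $a$ fits $P_i(a)$ for some $i$ such that $\chi_i(a)$ holds.*

*(B) Suppose that $\chi_i(a)$ holds, and let $P=P_i(a)$. For every countable family $\mathcal C\subseteq\mathcal P(\mathbb N)$ there is a solution $y$ with $y[t]\in P[t]$ for almost all $t$ such that, for all $C\in\mathcal C$ and $\sigma\in\Gamma$,*

$$\{t\in C: y[t]=\sigma\}\text{ is infinite}\iff\{t\in C:\sigma\in P[t]\}\text{ is infinite}.\tag{2}$$

*Proof.* Apply Lemma 1. Let $P_j(a)[t]$ be the set of labels of edges in $T_j(a)[t]$, and let $\chi_j$ be $\exists y\,\varphi$. We call these the *basic* menus of $\varphi$.

The basic menus satisfy (B). We may assume $\mathbb N\in\mathcal C$. List the pairs $(C,\sigma)$ that satisfy the right side of (2), each infinitely often. For each entry in turn, choose a sufficiently late $t\in C$ and an edge of $T_j(a)[t]$ labeled $\sigma$. Lemma 1(B), applied to these one-point intervals, gives $y$. The other implication of (2) holds because $y$ follows $T_j(a)$.

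To obtain (A) we add further menus. Say that a partition $\Pi$ of $\Gamma$ *pins* $\varphi$ if any two solutions for the same $a$ have letters in the same class of $\Pi$ at almost all times. The one-class partition pins every formula. We prove the lemma for a formula given with a pinning partition $\Pi$, assuming it for all strictly finer partitions.

Observe that $P_j(a)[t]$ lies within one class of $\Pi$ for almost all $t$. Otherwise Lemma 1(B) would give two solutions in different classes at infinitely many times.

For every $j$ and every preorder $\lesssim$ on $\Gamma$ whose equivalence classes strictly refine $\Pi$, define

$$\varphi_{j,\lesssim}(a,y):\quad \varphi(a,y),\text{ and }y[t]\text{ is a }{\lesssim}\text{-least element of }P_j(a)[t]\text{ for almost all }t.$$

This formula is pinned by the classes of $\lesssim$, so the induction hypothesis applies to it. Add its menus and conditions to the basic ones. They satisfy (B), since its solutions are solutions of $\varphi$.

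Let $y$ be a solution of $\varphi$. By Lemma 1(A), there is $j$ with $y[t]\in P_j(a)[t]$ for almost all $t$. If $y$ fits $P_j(a)$, we are done. Otherwise let $\lesssim$ be reachability in the exchange graph. All edges stay within classes of $\Pi$, and some edge lies on no cycle. So the classes of $\lesssim$ strictly refine $\Pi$. For almost all $t$, there is an edge from $y[t]$ to every element of $P_j(a)[t]$. Thus $y$ solves $\varphi_{j,\lesssim}$ and fits one of the added menus. ∎

For a menu $P$ and $B\subseteq\Gamma$, put $N_B=\{t:P[t]=B\}$. For a word $y$, put $Y_\sigma=\{t:y[t]=\sigma\}$. A *weighting* is a family of positive elements $\lambda_{B,\sigma}\in\mathbb F$, for $\sigma\in B\subseteq\Gamma$, with $\sum_{\sigma\in B}\lambda_{B,\sigma}=1$ for each nonempty $B$.

We call a frequency *generic* if it meets the following requirements. For every $\varphi$, every $a$ and $i$ such that $\chi_i(a)$ holds, and every weighting $\lambda$, there is a solution $y$ with

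$$\mu(Y_\sigma)=\sum_{B\ni\sigma}\lambda_{B,\sigma}\,\mu(N_B)\qquad\text{for all }\sigma\in\Gamma,\tag{3}$$

where the sets $N_B$ are those of $P_i(a)$.

**Lemma 3.** *Under CH, a generic frequency exists.*

*Proof.* An *approximation* consists of a countable Boolean algebra $\mathcal B\subseteq\mathcal P(\mathbb N)$ containing the ultimately periodic sets, a countable ordered field $\mathbb F$, and a map $\mu:\mathcal B\to\mathbb F$ satisfying the three conditions on frequencies. Density on the ultimately periodic sets, with $\mathbb F=\mathbb Q$, is an approximation. We describe two ways of extending an approximation.

*Adding a set.* Let $\mathcal B'$ be generated by $\mathcal B$ and one more set. Introduce a constant for the value of each member of $\mathcal B'$. Consider the theory of ordered fields with the diagram of $\mathbb F$, together with the statements that these values extend $\mu$, are additive, vanish on finite sets and are positive on infinite sets.

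A finite part of this theory concerns a finite subalgebra $\mathcal A\subseteq\mathcal B'$. It can be satisfied in $\mathbb F$: divide the value of each infinite atom of $\mathcal A\cap\mathcal B$ equally among the infinite atoms of $\mathcal A$ inside it, and give finite atoms the value 0. Compactness and the Löwenheim–Skolem theorem yield an extension to $\mathcal B'$ with values in a countable ordered extension of $\mathbb F$.

*Meeting a requirement.* Let $\varphi,a,i$ and a weighting in $\mathbb F$ be given. By the first step, we may assume that all $N_B$ belong to $\mathcal B$. Take $y$ from Lemma 2(B) with $\mathcal C=\mathcal B$. Every member of the algebra generated by $\mathcal B$ and the sets $Y_\sigma$ has the form $\bigcup_\sigma(C_\sigma\cap Y_\sigma)$ with $C_\sigma\in\mathcal B$. Give it the value

$$\sum_\sigma\sum_{B\ni\sigma}\lambda_{B,\sigma}\,\mu(C_\sigma\cap N_B).$$

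By (2), for $C\in\mathcal B$ the set $C\cap Y_\sigma$ is finite exactly when $\mu(C\cap N_B)=0$ for all $B\ni\sigma$. Applied to the symmetric differences of the coefficients in two representations, this shows that the value is well defined. It also shows that the value is zero on finite sets and positive on infinite ones. The new map is additive and satisfies (3). It extends $\mu$ because $N_\emptyset$ is finite and the weights for each $B$ sum to 1.

Under CH there are $\aleph_1$ sets to add, and each approximation gives rise to $\aleph_1$ requirements. By the usual bookkeeping, a chain of $\omega_1$ approximations, with unions at limit stages, treats them all. Every weighting in the union of the fields lies in the field of some stage. So the union of the chain is a generic frequency. ∎

**Theorem 1 (S1S with Frequencies).** *There is one algorithm that decides S1S$[\mu]$ for every generic frequency $\mu$. In particular, under CH there is a frequency $\mu$ for which S1S$[\mu]$ is decidable.*

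*Proof.* In (1), additivity lets us write $\Theta(y)$ as a Boolean combination $\Psi\big((\mu(Y_\sigma))_\sigma\big)$ of linear inequalities. We claim that (1) holds iff there are an index $i$ satisfying $\chi_i(a)$ and elements $z_{B,\sigma}\ge0$ of $\mathbb F$, for $\sigma\in B\subseteq\Gamma$, such that the following conditions hold for the sets $N_B$ of $P_i(a)$:

1. $\sum_{\sigma\in B}z_{B,\sigma}=\mu(N_B)$ for every nonempty $B$;
2. $\Psi\big((\sum_{B\ni\sigma}z_{B,\sigma})_\sigma\big)$ holds;
3. $z_{B,\sigma}>0$ whenever $\mu(N_B)>0$.

Suppose such elements exist. Put $\lambda_{B,\sigma}=z_{B,\sigma}/\mu(N_B)$ if $\mu(N_B)>0$, and $\lambda_{B,\sigma}=1/|B|$ otherwise. Genericity gives a solution satisfying (3), and this solution witnesses (1).

Conversely, let $y$ witness (1). By Lemma 2(A), it fits some $P_i(a)$ such that $\chi_i(a)$ holds. The values $z_{B,\sigma}=\mu(N_B\cap Y_\sigma)$ satisfy conditions 1 and 2. We adjust them to satisfy condition 3.

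Suppose that $N_B$ is infinite and $z_{B,\sigma'}=0$. Choose $\sigma\in B$ with $N_B\cap Y_\sigma$ infinite. Then $\sigma\to\sigma'$ is an edge of the exchange graph, so it lies on a simple cycle. Each edge $\tau\to\tau'$ of that cycle has a set $D\ni\tau,\tau'$ with $N_D\cap Y_\tau$ infinite, and hence with $z_{D,\tau}>0$. For the edge $\sigma\to\sigma'$ we take $D=B$.

For each edge of the cycle, move an amount $\varepsilon$ from $z_{D,\tau}$ to $z_{D,\tau'}$, where $\varepsilon$ is half the smallest positive entry. This preserves all sums in conditions 1 and 2. Positive entries stay positive, and $z_{B,\sigma'}$ becomes positive. Finitely many repetitions establish condition 3 and prove the claim.

Conditions 1–3 are Boolean combinations of linear inequalities with integer coefficients. Fourier–Motzkin elimination, which is valid in every ordered field, removes the variables $z_{B,\sigma}$. The result is reduced, since each $N_B$ is a definable function of $a$.

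Every sentence is therefore effectively equivalent to a reduced sentence. In a reduced sentence, $\mu$ is applied only to definable sets. These are effectively ultimately periodic, so their frequencies are computable rationals. ∎

### 4.3 Limit Words

A *Q-point* is a nonprincipal ultrafilter on $\mathbb N$ that, for every partition into finite intervals, contains a set meeting each interval at most once. Q-points exist under CH [13]. A Q-point $\mathcal U$ has the following property:

(S) For every $h:\mathbb N\to\mathbb N$, some $A\in\mathcal U$ satisfies $c'\ge h(c)$ for all $c<c'$ in $A$.

To see this, choose the intervals so that $h(c)$ never lies beyond the interval after that of $c$. Take a set in $\mathcal U$ that meets each interval at most once, and restrict it to the even or the odd intervals, whichever union is in $\mathcal U$.

Property (S) passes to the image of $\mathcal U$ under $n\mapsto n!$, by applying it to $n\mapsto h(n!)$. Given a Q-point, we may thus fix a nonprincipal ultrafilter $\mathcal U$ that satisfies (S) and contains $m\mathbb N$ for every $m\ge1$.

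The *limit word* $w^{\mathcal U}$ of a word $w$ over a finite alphabet is defined by

$$w^{\mathcal U}[k]=\sigma\iff\{c:w[c+k]=\sigma\}\in\mathcal U.$$

Every prefix of $w^{\mathcal U}$ occurs in $w$ at a set of positions that belongs to $\mathcal U$. The operation ignores finite changes, and it commutes with pairing of words and with letter-to-letter maps. Let

$$L=\{X\subseteq\mathbb N: X^{\mathcal U}\text{ is infinite}\},$$

and let S1S$[L]$ be S1S with the atom $X\in L$. The *gaps* of a set are the differences between its consecutive elements.

**Theorem 2 (A Prefix-Independent Extension).** *Assume that a Q-point exists. Then $L$ is prefix-independent and closed under supersets. It contains every infinite set with bounded gaps, and it contains no finite set and no set whose gaps tend to infinity. It is not ω-regular, and S1S$[L]$ is decidable.*

*Proof.* Prefix independence follows from invariance under finite changes and from $(X+1)^{\mathcal U}[k+1]=X^{\mathcal U}[k]$. Closure under supersets is immediate.

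Every factor of $X^{\mathcal U}$ occurs infinitely often in $X$. So $X^{\mathcal U}$ is infinite if $X$ is infinite with bounded gaps, and it has at most one element if $X$ is finite or its gaps tend to infinity. Thus $L$ agrees with the ω-regular language of infinite sets on all ultimately periodic words, but not on the set of squares. By Büchi's theorem, $L$ is not ω-regular.

We decide the larger logic with atoms $w^{\mathcal U}\in R$ for all ω-regular $R$. In (1), the condition $\Theta(y)$ is then equivalent to a single atom $y^{\mathcal U}\in R$. Apply Lemma 1 to $\varphi$. Let $R'$ consist of the words $S\in(2^E)^\omega$ for which some infinite path $e_0e_1\dots$, with $e_k\in S[k]$ for all $k$, has its label in $R$. This language is effectively ω-regular. We claim that (1) is equivalent to the reduced formula

$$\big(\exists y\,\varphi(a,y)\big)\ \wedge\ \bigvee_j T_j(a)^{\mathcal U}\in R'.$$

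Let $y$ witness (1). By Lemma 1(A), it follows some $T_j(a)$ along a path $e$. Then $e^{\mathcal U}$ is a path with label $y^{\mathcal U}$, and $e^{\mathcal U}[k]\in T_j(a)^{\mathcal U}[k]$ for all $k$. Hence $T_j(a)^{\mathcal U}\in R'$.

Conversely, suppose that $a$ has a solution and that $e_0e_1\dots$ witnesses $T^{\mathcal U}\in R'$ for $T=T_j(a)$. Let $m(c)$ be the largest $m\le c$ such that $T[c+k]=T^{\mathcal U}[k]$ for all $k<m$. For every $k$, the set $\{c:m(c)>k\}$ belongs to $\mathcal U$.

Take $g$ from Lemma 1(B). By (S), there is $A\in\mathcal U$ such that $\min A\ge g(0)$, the function $m$ is positive on $A$, and $c'\ge\max_{t\le2c}g(t)$ for all $c<c'$ in $A$. For each $c\in A$, place the path $e_0\dots e_{m(c)-1}$ on the interval starting at $c$. Lemma 1(B) gives a solution $y$ that agrees with all their labels. For each $k$, the letter $y[c+k]$ is the label of $e_k$ whenever $c\in A$ and $m(c)>k$. So $y^{\mathcal U}$ is the label of $e_0e_1\dots$, which lies in $R$. This proves the claim.

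It remains to evaluate atoms on definable words $w=uv^\omega$. Since $|v|\mathbb N\in\mathcal U$, the word $w^{\mathcal U}$ is the suffix of $w$ at any multiple of $|v|$ beyond $|u|$. Its membership in $R$ is decidable. ∎

## 5 Model Checking

We now transfer these results to YLTL and show where the transfer must stop. Let S1S$[\preceq]$ be S1S with the atom $y\preceq_x y'$. For a letter $\iota$, let $y\preceq^\iota_x y'$ mean $\iota y\preceq_{\iota x}\iota y'$.

### 5.1 Decidable Similarity Schemes

**Lemma 4.** *Let $\preceq$ be any similarity scheme.*

*(a) If S1S$[\preceq]$ is decidable, so is YLTL model checking for $\preceq$.*

*(b) If S1S$[\preceq^\iota]$ is undecidable for some letter $\iota$, so is YLTL model checking for $\preceq$.*

*Proof.* (a) The traces of a system form an ω-regular language. The semantic clauses of YLTL quantify only over traces and time points, so writing them out gives a sentence of S1S$[\preceq]$.

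(b) Write a sentence of S1S$[\preceq^\iota]$ with set variables only, using atoms for inclusion and for the successor relation between singletons. Introduce a proposition $p_X\notin M$ for each variable $X$. Take the system whose traces are all words with first letter $\iota$. A trace assigns to $X$ the set of those $n$ such that $p_X$ holds at time $n+1$. Inclusion and successor are then LTL formulas evaluated at time 0.

For each $X$, introduce an agent for whom only $p_X$ is mutable. Translate $\exists X\,\varphi$ as $\varphi'\mathbin{\Diamond\!\!\to}_X\mathit{true}$, where $\varphi'$ translates $\varphi$. This formula says that some accessible trace satisfies $\varphi'$.

Introduce one more agent for whom exactly $M$ is mutable. For a tuple $x$ of set variables coding a word, let $[x]$ be the LTL formula saying that the propositions of $M$ spell this word from time 1 on. Translate $y\preceq^\iota_x y'$ as

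$$\Big([x]\wedge\big(([y]\vee[y'])\mathbin{\Diamond\!\!\to}_M[y]\big)\Big)\mathbin{\Diamond\!\!\to}_M\mathit{true}.$$

The outer counterfactual moves to the trace with measured part $\iota x$ and leaves all variables unchanged. The inner one ranges over the traces with measured parts $\iota y$ and $\iota y'$. It holds exactly when $\iota y\preceq_{\iota x}\iota y'$. By induction, the system satisfies the translation iff the sentence is true. ∎

A frequency $\mu$ defines the distance

$$d_\mu(x,y)=\sum_{p\in M}\mu\{t:(t,p)\in\Delta(x,y)\}.$$

It is symmetric, satisfies the triangle inequality, and vanishes exactly when there are finitely many changes. For ultimately periodic $x$ and $y$, it is the long-run average number of changes per step. The *frequency scheme* of $\mu$ puts $y\preceq_x y'$ iff $d_\mu(x,y)\le d_\mu(x,y')$.

**Theorem 3 (YLTL Model Checking).**

1. *Under CH, there is a frequency whose scheme has decidable YLTL model checking. This remains true if ties are broken by any ω-regular scheme.*
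2. *If a Q-point exists, there is a linear, time-invariant scheme that extends the subset scheme, is not ω-regular, and has decidable YLTL model checking.*

*Proof.* The schemes in part 1 are definable in S1S$[\mu]$, so Theorem 1 and Lemma 4(a) apply.

For part 2, give $y$ rank 1 relative to $x$ if $\{t:x[t]\ne y[t]\}\in L$, and rank 0 otherwise. Compare words by rank and break ties lexicographically. This scheme is linear. It is time-invariant because $L$ is prefix-independent, and it extends the subset scheme because $L$ is closed under supersets. It is definable in S1S$[L]$, so Theorem 2 and Lemma 4(a) give decidability.

Take $x=\emptyset^\omega$ and consider changes of a single proposition. The set of change times $\{0\}$ is strictly preferred to $X+1$ exactly when $X\in L$. Hence the scheme is not ω-regular. ∎

### 5.2 The Price of Counting

A generic frequency has two drawbacks. It is obtained by transfinite recursion, and outside the ultimately periodic sets it can be far from natural density. For instance, (3) produces a set with no two consecutive elements whose frequency exceeds $0.99$. We show that no frequency scheme is Borel and that no decidable one is time-invariant.

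**Proposition 1.** *Let $\preceq$ be a total preorder on $\mathcal P(\mathbb N)$ such that $X\prec Y$ whenever $X\setminus Y$ is finite and $Y\setminus X$ is infinite. Then $\preceq$ lacks the Baire property. In particular, no frequency scheme is Borel.*

*Proof.* Suppose that $\preceq$ has the Baire property. By totality it is not meager, so it is comeager among the pairs with some fixed prefix of length $n$. By the standard description of comeager sets [13], there are a pair $(Z,Z')$ and a partition of $[n,\infty)$ into finite intervals $I_0,I_1,\dots$ with the following property. Every pair with that prefix that agrees with $(Z,Z')$ on infinitely many intervals belongs to $\preceq$.

Define pairs $(X,X')$ and $(Y,Y')$ with that prefix as follows.

| | $X$ | $X'$ | $Y$ | $Y'$ |
|---|---|---|---|---|
| on $I_{3k}$ | $Z$ | $Z'$ | $Z'$ | $Z$ |
| on $I_{3k+1}$ | $Z'$ | $Z$ | $Z$ | $Z'$ |
| on $I_{3k+2}$ | full | empty | full | empty |

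Then $X\preceq X'\prec Y\preceq Y'\prec X$, a contradiction. A frequency scheme induces such a preorder on the changes of a single proposition. ∎

For undecidability we use a standard criterion. An extension of S1S *interprets all finite graphs* if it has formulas $\mathit{vertex}(x;\bar z)$ and $\mathit{edge}(x,x';\bar z)$ with the following property. For each nonempty finite directed graph $H$, there are parameters $\bar z$ and a map from the solutions of $\mathit{vertex}$ onto the vertices of $H$ such that $\mathit{edge}$ holds exactly for the pairs mapped to edges.

Such a logic is undecidable. Given an equality-free sentence $\xi$ about graphs, the logic can say that some parameters define a nonempty graph satisfying $\xi$. This statement is true if $\xi$ has a finite model and false if $\xi$ has no model, so Trakhtenbrot's theorem applies.

**Theorem 4.** *YLTL model checking is undecidable for every time-invariant frequency scheme.*

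*Proof.* By Lemma 4(b), it suffices to interpret all finite graphs using the atom $\mu(X)\le\mu(Y)$. Time invariance gives

$$\mu(X)\le\mu(Y)\iff\mu(X+1)\le\mu(Y+1).\tag{4}$$

Let $\nu(X)=\sup\{q\in\mathbb Q:q\le\mu(X)\}$. This is a real-valued finitely additive measure. Applying (4) to comparisons with periodic sets shows that $\nu(X+1)=\nu(X)$. The residue classes modulo $n$ cut any set $X$ into pieces of measure at most $1/n$. So the values of $\nu$ on subsets of $X$ are dense in $[0,\nu(X)]$.

Let $H$ have vertices $1,\dots,d$. The parameter $d\mathbb N$ divides time into *rows* $[r,r+d)$, which we identify with their first positions. A *selector* $X$ contains one point $x_r$ of each row, and its *height* in that row is $x_r-r+1$. For $S\subseteq d\mathbb N$, put $S^X=\bigcup_{r\in S}[r,x_r]$. If $X$ has height $i$ throughout $S$, then $S^X$ is the disjoint union of $S,S+1,\dots,S+(i-1)$.

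Let $\mathit{vertex}(X)$ say that $X$ is a selector and that, for all $S,S'\subseteq d\mathbb N$,

$$\mu(S)\le\mu(S')\ \Longrightarrow\ \mu(S^X)\le\mu(S'^X).$$

By (4) and additivity, every selector of constant height is a vertex. Suppose that a selector takes heights $i<j$, each on a set of rows of positive $\nu$-measure. Choose $S$ of height $j$ and $S'$ of height $i$ with $\nu(S)<\nu(S')<(j/i)\,\nu(S)$. These sets violate the implication. Hence every vertex has constant height outside a $\nu$-null set of rows, and we map it to that height.

If $H$ has $m\ge1$ edges, choose selectors $P,Q$ whose pairs of heights list the edges cyclically, and a periodic set $Z$ of density $1/(2dm)$. Let $\mathit{edge}(X,X')$ say that the set of rows in which $X$ meets $P$ and $X'$ meets $Q$ has frequency at least $\mu(Z)$. This set has $\nu$-measure $1/(dm)$ if the two heights form an edge, and $\nu$-measure 0 otherwise. If $H$ has no edges, take $P=Q=\emptyset$ and $Z=\mathbb N$. ∎

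### 5.3 Side Result on Stalnaker's Semantics

With lexicographic tie-breaking, both schemes of Theorem 3 are linear. Stalnaker [14] asks for more, namely a unique closest world for each possible antecedent. If every nonempty set of traces may serve as an antecedent, this means that similarity is a well-order. No choice of well-order permits verification.

**Theorem 5.** *If $\preceq_x$ is a well-order for some $x$, then YLTL model checking for $\preceq$ is undecidable.*

*Proof.* Write $x=\iota x'$, and let $\sqsubseteq$ be the well-order $\preceq^\iota_{x'}$, with $x'$ as a parameter. By Lemma 4(b), it suffices to interpret all finite graphs.

Let $H$ have vertices $1,\dots,d$. Call two words equivalent if they agree at almost all times. Let $z$ be the least word such that $\{y:y\sqsubseteq z\}$ meets at least $d$ equivalence classes. By minimality it meets exactly $d$, say those of $y_1,\dots,y_d$. Let $\mathit{vertex}(y)$ be $y\sqsubseteq z$, and map $y$ to the index of its class.

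Choose infinitely many disjoint finite intervals on each of which $y_1,\dots,y_d$ are pairwise different. Choose words $v,v'$ that copy $y_i,y_j$ on each interval for some edge $(i,j)$, using every edge infinitely often. If $H$ has no edges, choose no intervals. Let $\mathit{edge}(y,y')$ say that $(y,y')$ agrees with $(v,v')$ on infinitely many of the intervals. This holds exactly for the pairs mapped to edges. ∎

## 6 Related Work

YLTL and its decision procedure for formula-defined similarity are due to Finkbeiner and Siber [1], building on their operators for non-total similarity [15]. Lemma 4(a) is the S1S counterpart of their translation. Finkbeiner, Frenkel and Siber [16] add quantification over causes, with subset similarity. Parreaux, Piribauer and Baier [17] decide distance-based causality for a given execution. Boker, Chatterjee, Henzinger and Kupferman [18] add limit-average assertions to LTL. Neither of the last two works covers arbitrary alternation of trace quantifiers.

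Our closest point of comparison is the maximality theorem of Bojańczyk, Kelmendi, Stefański and Zetzsche [8], together with the undecidability results for cardinalities [4, 5] and boundedness [6, 7]. One known way around such results is to weaken the quantifiers, as in weak MSO+U [19]. Theorems 1 and 2 keep full quantification and instead choose how the new predicate behaves on words that are not ultimately periodic.

Several ingredients come from elsewhere. Obtaining quantifier elimination by adding structure generically goes back to Winkler [20] and to Chatzidakis and Pillay [21]. The count of classes in Lemma 1 is akin to the analysis of ω-automatic relations up to finite changes by Bárány, Kaiser and Rubin [22]. Probabilities with values in non-Archimedean fields are studied by Benci, Horsten and Wenmackers [23]. Proposition 1 is a variant of the non-constructibility results of Zame [24] and Lauwers [25] for orders on infinite utility streams.

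## 7 Conclusion & Outlook

Under CH, explainability requirements can be verified for similarity relations that no automaton recognizes. One such relation compares an additive frequency of changes, and another is time-invariant. A frequency comparison cannot be both time-invariant and verifiable. The underlying theorems concern S1S itself, so the same atoms can be added to HyperLTL or HyperQPTL without losing decidable model checking.

The set-theoretic assumptions are used only to show that the relations exist. The algorithms do not depend on them. We do not know whether ZFC alone proves the existence of either kind of relation, and we have not analyzed the complexity of the algorithms.
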